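# Approximate Aggregation with Expensive Predicates: Finite Variance Suffices for Constant Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

When the predicate of an aggregation query calls an expensive model, a system can stratify the records by a cheap proxy and learn how to divide a budget of $N$ calls among the strata. Kang et al. proved that their algorithm ABae has mean squared error $O(1/N)$, for a sub-Gaussian statistic and on a high-probability event. Sharper results on adaptive sampling approach $V/N$, the variance under the best allocation. Their best remainders rest on estimating variances accurately, which takes at least four moments.

We show that two moments suffice. We give a three-stage algorithm, Damp, whose unconditional mean squared error is at most $V/N+O(1/N^2)$ whenever the stratum variances are finite and positive. Learning the allocation thus costs a bounded number of oracle calls, even when the allocation cannot be learned at the parametric rate. If some stratum has an infinite fourth moment, the error eventually falls below $V/N$. We also prove matching lower bounds for all adaptive algorithms. With $K$ strata and standardized $q$-th moments at most $\rho$, where $2<q\le3$, the optimal overhead is $\Theta(K\rho)^{2/(q-2)}$ calls for large $K$ and $\rho$, under a balance condition.

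## 1 Introduction

Analysts often need an average over the records that a neural network or a human labeler would select. For instance, a researcher studying online video might ask:

```sql
SELECT AVG(shares) FROM posts
WHERE shows_protest(video)
```

Each evaluation of the predicate is costly, so the query is answered from a sample. ABae [1] stratifies the records by a proxy score, runs a pilot, and allocates the remaining budget using the pilot's estimates. Its main theorem bounds the mean squared error (MSE) by
$$O\big(N_1^{-1}+N_2^{-1}+N_1^{1/2}N_2^{-3/2}\big),$$
where $N_1$ and $N_2$ are the stage sizes. The bound holds with high probability over the pilot and assumes a sub-Gaussian statistic [1, 2].

This guarantee has two gaps. First, uniform sampling also achieves $O(1/N)$, so the benefit of the proxy lies in a constant that the theorem does not track. Second, statistics such as shares, views and revenue are often heavy-tailed.

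Work on adaptive allocation addresses the first gap for linear aggregates. For bounded data, the variance of a learned allocation can be brought within $O(\log N/N^2)$ of the optimum $V/N$ [7], and related bounds hold under finite kurtosis [8]. This approach cannot close the second gap. With fewer than four moments, every learned allocation is polynomially further from optimal in the worst case (Proposition 2).

We avoid this obstacle by changing the estimator. The large values that make a variance hard to estimate also inflate the variance of the answer. Damping them slightly saves more variance than the imperfect allocation loses, and the resulting bias is affordable. Martinsek [14, 15] observed a related effect for sequential stopping rules, under high moment assumptions.

Our contributions are:

1. An algorithm with a finite-sample MSE bound $V/N+O(N^{-2})$ under finite variance alone (Theorem 1). It needs no knowledge of the tails, scales or match rates.
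2. A bound $(V+o(1))/N$ that is uniform over the instances allowed in [1], including those with empty strata (Corollary 2).
3. Lower bounds showing that the $N^{-2}$ term is minimax optimal up to absolute constants, among all sequential algorithms and all estimators (Theorem 2).

## 2 Overview and Query Semantics

### 2.1 Overview

**Target setting.** A proxy divides the dataset into $K$ strata of equal size. As in the analysis of [1, 2], draws are independent and their law depends only on the stratum. Each draw costs one oracle call. An algorithm may choose each stratum using earlier results and its own randomness, and it may make at most $N$ calls.

### 2.2 Query Formalism

A draw returns a pair $(O,A)$ with $O\in\{0,1\}$ and $A\in\mathbb R$. Write $\mathbb E_k$ for expectation in stratum $k$. The target is
$$\mu=\frac1p\sum_{k}\mathbb E_kA,\qquad p_k=\mathbb E_kO,\qquad p=\sum_kp_k>0.$$

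For `AVG`, $O$ is the predicate and $A=OX$, where $X$ is the statistic. For `SUM` and `COUNT`, we take $O\equiv1$ and include the predicate in $A$. The answer is then $\mu$ times the size of the dataset.

## 3 Algorithm Description and Query Processing

**Overview.** Damp splits the budget into three folds. In Stage 1, each fold finds rough centers and scales and uses them to define a damping rule. In Stage 2, it estimates the best allocation for the damped data. In Stage 3, each fold is completed and evaluated using the plan made by the next fold. The pilot draws are reused in the answer.

**Formal description.** Let $a$ be a large absolute constant, fixed in Section 4.5. Set
$$n=\lfloor N/3\rfloor,\qquad B=3\lceil N^{1/4}\rceil,\qquad m=\lceil N^{1/2}\rceil,\qquad N_1=Bm.$$
For a list of $B$ numbers, $\operatorname{mid}$ denotes the average of the middle third of the sorted list.

---

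**Algorithm 1: Damp**

*Stage 1, in each fold.* Draw $B$ blocks, each with $m$ records per stratum. Let $\langle\cdot\rangle_{b,k}$ be the average over block $b$ and stratum $k$.

1. Let $\mu_0$ be the root of $\Psi(u)=\operatorname{mid}_b\sum_k\langle A-uO\rangle_{b,k}$. If some block has no match, set $\mu_0=0$ instead.
2. Set $\hat\theta_k=\operatorname{mid}_b\langle A-\mu_0O\rangle_{b,k}$. For a record of stratum $k$, let $U=A-\mu_0O-\hat\theta_k$.
3. Set $\hat\tau_k^2=\operatorname{mid}_b\langle U^2\rangle_{b,k}$, $\hat T_k=\hat\tau_k/\sum_j\hat\tau_j$ and $\lambda_k^2=n\hat T_k\hat\tau_k^2/a$. The damping rule is
$$A'=A-Uw,\qquad w=\min(1,U^2/\lambda_k^2).$$

*Stage 2, in each fold.* Draw two fresh batches, each with $m_k=\lceil2^{-11}n\hat T_k\rceil$ records from stratum $k$. Let $\langle\cdot\rangle_k$ be a batch average in stratum $k$.

4. From the first batch, compute $\tilde\mu=\sum_k\langle A'\rangle_k/\sum_k\langle O\rangle_k$. Let $\tilde\tau_k$ be that batch's empirical standard deviation of $A'-\tilde\mu O$ in stratum $k$, projected onto $[\hat\tau_k/4,4\hat\tau_k]$.
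5. From the second batch, compute $\tilde p=\sum_k\langle O\rangle_k$.
6. Set $\tilde T_k=\tilde\tau_k/\sum_j\tilde\tau_j$ and $n_k=\lceil(n-K)\tilde T_k\rceil$. The fold's *plan* consists of its damping rule, $\tilde\mu$, $\tilde p$ and $(n_k)$.

*Stage 3.*

7. For fold $j$, use the plan of fold $j+1\pmod 3$. Bring stratum $k$ up to $n_k$ draws in total, and compute
$$\hat\mu_j=\tilde\mu+\frac1{\tilde p}\sum_k\frac1{n_k}\sum_{i=1}^{n_k}(A'_{k,i}-\tilde\mu O_{k,i}).\tag{1}$$
8. Return the projection $\hat\mu$ of $(\hat\mu_1+\hat\mu_2+\hat\mu_3)/3$ onto the interval $[\mu_0-\hat\tau_1,\mu_0+\hat\tau_1]$ of fold 1.

If a division by zero occurs, or some $n_k$ is below the number of draws already made, stop and return the $\mu_0$ of fold 1.

---

The form of the weight $w$ is taken from the mean estimator of Lee and Valiant [18].

## 4 Theoretical Analysis

We first define the benchmark and state the results. We then explain the mechanism and give the proofs.

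### 4.1 Notation and Preliminaries

**Notation.** Table 1 lists the quantities attached to an instance.

*Table 1: Summary of notation.*

| Symbol | Definition |
|---|---|
| $\theta_k,\ \tau_k^2$ | mean and variance of $A-\mu O$ in stratum $k$ |
| $x$ | $(A-\mu O-\theta_k)/\tau_k$, for a record of stratum $k$ |
| $S,\ T_k,\ V$ | $\sum_k\tau_k$, $\ \tau_k/S$, $\ S^2/p^2$ |
| $H$ | $1/(pT_{\min}^2)$ |
| $\kappa_N$ | $\sum_k\mathbb E_k[x^2\min(x^2,NT_k)]$ |

Note that $\sum_k\theta_k=0$.

**Assumptions and properties.** Except in Corollary 2, we assume $0<\tau_k<\infty$ for all $k$. We measure the tails by
$$L=\min\Big\{\ell>0:\ \sum_k\mathbb E_k\big[x^2\min(|x|/\ell,1)\big]\le a^{-2}\Big\}.\tag{2}$$
This truncated moment is familiar from Berry–Esseen bounds [22]. By dominated convergence, **$L$ is finite on every finite-variance instance**. For $2<q\le3$, the inequality $\min(y,1)\le y^{q-2}$ gives
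$$L\le\Big(a^2\sum_k\mathbb E_k|x|^q\Big)^{1/(q-2)}.\tag{3}$$

### 4.2 Optimal Allocation

With fixed counts $n_k$, the linearized variance of the stratified ratio estimator is
$$\mathcal V=\sum_k\frac{\tau_k^2}{p^2n_k}.$$
We call this the *allocation variance*. It is the exact MSE when $O\equiv1$. Its minimization is classical [3, 4].

**Proposition 1.** *If $\sum_kn_k=N$, then*
$$\mathcal V=\frac VN\Big(1+\sum_k\frac{(T_k-n_k/N)^2}{n_k/N}\Big).$$

*Proof.* Expanding the square shows that both sides equal $V\sum_kT_k^2/n_k$. ∎

For `AVG`, let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $X$ among the matches in stratum $k$. Then
$$\tau_k^2=p_k\sigma_k^2+p_k(1-p_k)(\mu_k-\mu)^2.$$
When the $\mu_k$ agree, $V/N$ is the benchmark of [1, Proposition 2]. The second term accounts for estimating the $p_k$, which that benchmark treats as known.

### 4.3 Damp with a Single Predicate

**Theorem 1.** *There are absolute constants $a,C,c>0$ with the following property. For every instance with $0<\tau_k<\infty$ and every $N\ge C(L+H)^4$, Damp makes at most $N$ oracle calls and*
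$$\mathbb E(\hat\mu-\mu)^2\le\frac VN+\frac V{N^2}\Big(C(L^2+H)-c\,\kappa_N\Big)+C\mu^2e^{-cN^{1/4}}.$$
*The expectation is over all three stages.*

The last term covers failures such as seeing no match at all.

**Corollary 1.** *On every such instance, the MSE is at most $V/N+O(N^{-2})$. If $\mathbb E_kA^4=\infty$ for some $k$, then $N^2(\mathrm{MSE}-V/N)\to-\infty$.*

*Proof.* The quantities $L$ and $H$ do not depend on $N$, and $\kappa_N\uparrow\sum_k\mathbb E_kx^4$. ∎

The bound of [1, 2] is uniform in the $p_k$. We recover that uniformity, with the constant $V$, under a weaker tail assumption.

**Corollary 2.** *Fix $K$, $p_0>0$ and $R<\infty$. Run Damp after adding $\pm N^{-1/13}$, with an independent fair sign, to each observed $A$. Its MSE is at most $V/N+O(N^{-14/13})$, uniformly over all instances with $p\ge p_0$ and $\max_k\mathbb E_k|A|^3\le R$. Strata with $p_k=0$ or $\tau_k=0$ are allowed.*

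*Proof.* Put $\epsilon=N^{-1/13}$. The noise preserves $\mu$, which is bounded on this class, and replaces $\tau_k^2$ by $\tau_k^2+\epsilon^2$. It therefore increases $V$ by $O(\epsilon)$. The new instance has $H=O(\epsilon^{-2})$ and, by (3), $L=O(\epsilon^{-3})$. Hence $(L+H)^4=o(N)$ and $(L^2+H)/N=O(\epsilon)$, so Theorem 1 applies. ∎

To state optimality, say that a sequence of algorithms has *overhead* $d$ on a class $\mathcal P$ if there are $\epsilon_N\to0$ such that, for all large $N$ and all instances in $\mathcal P$,
$$\mathbb E(\hat\mu-\mu)^2\le\frac VN\Big(1+\frac dN\Big)+\frac{\epsilon_N(V+\mu^2)}{N^2}.$$
This amounts to wasting $d$ oracle calls, as in the deficiency of Hodges and Lehmann [23]. Let $d^*(\mathcal P)$ be the infimum of $d$ over all algorithms, including biased and fully sequential ones.

**Theorem 2.** *There are absolute constants $c,C,K_0,\rho_0>0$ such that the following hold.*

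*(a) Let $K\ge1$ and $Q\ge CK^2$. The class of $K$-stratum instances with $L^2+H\le Q$ satisfies $cQ\le d^*\le CQ$.*

*(b) Let $2<q\le3$, $K\ge K_0$ and $\rho\ge\rho_0$. The class of $K$-stratum instances with $\max_k\mathbb E_k|x|^q\le\rho$ and $H\le K^2$ satisfies*
$$(cK\rho)^{2/(q-2)}\le d^*\le(CK\rho)^{2/(q-2)}.$$

*Damp attains both upper bounds without knowing $Q$, $q$ or $\rho$.*

### 4.4 Understanding Damp

#### 4.4.1 Challenges

**The allocation cannot be learned well enough.** No bound on the allocation variance can yield Theorem 1.

**Proposition 2.** *Let $2<q\le3$ and $N\ge2$. For every algorithm, there is an instance with $K=2$, $O\equiv1$, $H\le4$ and $\mathbb E_k|x|^q\le2$ on which*
$$\mathbb E\mathcal V\ge V/N+cVN^{4/q-3}.$$

*Proof.* We may assume that all $N$ calls are made. In the first instance, $A$ is a fair sign in both strata. In the second, each value in stratum 1 is independently multiplied by $N^{1/q}$ with probability $1/(2N)$. Both instances meet the conditions, and their values of $T_1$ differ by at least $cN^{2/q-1}$.

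With probability at least $1/2$, independently of the signs, none of the first $N$ values is altered and the two runs coincide. Hence $\mathbb E(T_1-n_1/N)^2\ge cN^{4/q-2}$ on one of the instances. Now apply Proposition 1. ∎

This excess is of order $N^{-5/3}$ for $q=3$, and its exponent approaches $-1$ as $q\downarrow2$.

**Reuse creates dependence.** Constant overhead leaves no room to discard a growing pilot. The cyclic use of plans makes the centered errors of the three folds uncorrelated. However, the bias of one fold depends on the data of another, and this covariance needs a separate argument.

#### 4.4.2 Statistical Intuition

Define
$$\Omega_k=\mathbb E_k[x^2\min(ax^2,nT_k)],\qquad M_k=a+\mathbb E_k[|x|\min(ax^2,nT_k)],$$
and let $\Omega=\sum_k\Omega_k$ and $M=\sum_kM_k$. In units of $V/N^2$, three effects compete:

- Damping lowers the variance by order $\Omega$.
- Learning the allocation for the damped data costs order $\Omega/a$.
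- The bias costs order $M^2$, which is at most of order $L^2+\Omega/a$.

Although $\Omega$ may grow almost linearly in $N$, the saving exceeds both $\Omega/a$ terms once $a$ is large.

### 4.5 Proof of Theorem 1

**Conventions.** Assume that $a$ exceeds a large absolute constant and that $N\ge C_1(L+H)^4$, with $C_1$ large in terms of $a$. The constants $C,c$ below do not depend on $a$ or $C_1$.

Since $p\le K\le1/T_{\min}$, each of $K$, $1/T_{\min}$, $1/p$ and $K/(pT_{\min})$ is at most $H$. In particular,
$$\sqrt V/\tau_{\min}\le H\le N^{1/4},\qquad m\ge\sqrt{C_1}(L+H)^2,\qquad N_1\le2^{-10}nT_{\min}.\tag{4}$$
We call a term *negligible* if it is at most $VN^Ce^{-cN^{1/4}}$. Such a term is at most $CV/n^2$.

Give each fold an independent infinite i.i.d. sequence of records for each stratum, read in order. A fold's plan is a function of its own sequences.

**Lemma 1.** *We have $K\le3L/a^2$, $\ \kappa_N/4\le\Omega\le n$, and $M\le L+\sqrt{\Omega/a}$.*

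*Proof.* Since $\mathbb E_k[x^2;|x|\ge1/2]\ge3/4$, definition (2) gives $\frac34K\min(1/(2L),1)\le a^{-2}$. This proves the first claim. The second follows from $n\ge N/4$ and $\mathbb E_kx^2=1$.

For the third, the constant terms of $M$ sum to $aK\le3L/a$. By (2), the region $|x|\le L$ contributes at most $L/a$. By Cauchy–Schwarz and (2), the region $|x|>L$ contributes at most
$$\Omega^{1/2}\Big(a\sum_k\mathbb E_k[x^2;|x|>L]\Big)^{1/2}\le\sqrt{\Omega/a}.\qquad∎$$

#### 4.5.1 Stage 1

The map $\operatorname{mid}$ is monotone and commutes with adding a constant. We also use two further properties.

- **(P1)** If at most $B/3$ arguments lie outside an interval, the middle third lies inside it.
- **(P2)** Changing one argument by $h$ changes $\operatorname{mid}$ by at most $(3/B)\min(|h|,\ell)$. Here $\ell$ is the length of any interval containing the middle third both before and after the change.

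Property (P2) holds because the two sorted lists interlace, so the changes in the order statistics telescope.

Call $(\mu_0,\hat\theta,\hat\tau)$ *admissible* if, for all $k$,
$$|\mu_0-\mu|\le\tau_{\min}/10,\qquad|\hat\theta_k-\theta_k|\le\tau_k/5,\qquad\tau_k/2\le\hat\tau_k\le2\tau_k.$$
The admissible set is convex. With $z=U/\tau_k$, the first two conditions imply $|z-x|\le0.3$ for every record.

Call block $b$ *typical* if $|\sum_k\tau_k\langle x\rangle_{b,k}|\le p\tau_{\min}/20$ and, for all $k$,
$$|\langle x\rangle_{b,k}|\le0.1,\qquad0.7\le\langle x^2\rangle_{b,k}\le1.3.$$
Let $\mathcal G_1$ be the event that at most $B/3$ blocks are atypical and that every block has $\sum_k\langle O\rangle_{b,k}\in[p/2,2p]$.

**Lemma 2.** *We have $\Pr(\mathcal G_1^c)\le Ce^{-cN^{1/4}}$, and the Stage 1 estimates are admissible on $\mathcal G_1$. Moreover, $Z=|\mu_0-\mu|+\hat\tau_1$ satisfies $(\mathbb EZ^4)^{1/2}\le N^C(V+\mu^2)$.*

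*Proof.* By Chebyshev's inequality, the conditions on first moments fail in a given block with probability at most $C(H^2+K)/m$.

For the second moments, split at $|x|=L$. By Markov's inequality and (2), the parts above $L$ sum to more than $0.1$ with probability at most $10a^{-2}$. The parts below $L$ have means in $[1-a^{-2},1]$, and their variances sum to at most $L^2/m$.

A block is therefore typical with probability at least $5/6$. Hoeffding's inequality controls the number of atypical blocks. The Chernoff bound controls the match rates, because $mp\ge N^{1/4}$. This proves the probability bound.

On $\mathcal G_1$, property (P1) gives $|\Psi(\mu)|\le p\tau_{\min}/20$, and $\Psi$ decreases at rate at least $p/2$. This gives the bound on $\mu_0$, and (P1) then gives the bound on $\hat\theta_k$. In a typical block, $\langle z^2\rangle_{b,k}^{1/2}$ lies in $[\sqrt{0.7}-0.3,\sqrt{1.3}+0.3]\subset[1/2,2]$. This gives the bound on $\hat\tau_k$.

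For the last claim, note that $\Psi$ decreases at rate at least $1/m$ whenever every block has a match. So on every outcome,
$$|\mu_0-\mu|\le|\mu|+m|\Psi(\mu)|,\qquad|\hat\theta_1-\theta_1|\le|\mu_0-\mu|+\tau_1|\operatorname{mid}_b\langle x\rangle_{b,1}|,$$
$$\hat\tau_1\le|\mu_0-\mu|+|\hat\theta_1-\theta_1|+\tau_1(\operatorname{mid}_b\langle x^2\rangle_{b,1})^{1/2}.$$
Each of the three block statistics on the right is at most the second largest of $B$ i.i.d. nonnegative variables $Y_b$ with $\mathbb EY_b^2\le S^2\le K^2V$. The fourth power of the second largest is at most $\sum_{b\ne b'}Y_b^2Y_{b'}^2$, which has expectation at most $B^2S^4$. ∎

#### 4.5.2 The Effect of Damping

Fix admissible parameters. Write $x'=x-zw$, so that $A'-\mu O=\theta_k+\tau_kx'$. Let $\tau'_k$ be the standard deviation of this variable in stratum $k$, and set
$$S'=\sum_k\tau'_k,\qquad\beta=\frac1p\sum_k\mathbb E_k[Uw].$$

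**Lemma 3.** *For all admissible parameters:*

*(a) $\mathbb E_kw\le Ca/(nT_k)$ and $\mathbb E_k[|z|w]\le CM_k/(nT_k)$. Also $|\beta|\le C\sqrt VM/n\le C\sqrt{V/n}$.*

*(b) $S'^2\le S^2\big(1-(c\Omega-CL)/n\big)$ and $\tau_k/2\le\tau_k'\le3\tau_k/2$.*

*(c) $|x'|\le\min(1+|x|,C\sqrt{nT_k})$ and $\sum_k\mathbb E_kx'^4\le C(K+\Omega/a)$.*

*Proof.* The ratio $\lambda_k^2/\tau_k^2$ is within a factor 16 of $nT_k/a$, and $|z-x|\le0.3$. So for $|x|\ge1$, the quantity $nT_kw$ is within a constant factor of $\min(ax^2,nT_k)$. For $|x|<1$, it is at most $Ca$. Part (a) follows, using $\tau_k/(pT_k)=\sqrt V$ and $M^2\le Cn$.

For (b), observe that
$$x^2-x'^2=w(2xz-z^2w)\ge w\big(x^2-(x-z)^2\big)\ge w(x^2-0.09).$$
Taking expectations gives $nT_k(1-\tau_k'^2/\tau_k^2)\ge c\Omega_k-Ca$. Sum over $k$, and use $aK\le L$ together with Jensen's inequality $S'^2\le S^2\sum_kT_k\tau_k'^2/\tau_k^2$. For the second claim of (b),
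$$(\tau'_k/\tau_k-1)^2\le\mathbb E_k[z^2w^2]\le\frac{C(\Omega_k+a)}{nT_k}\le C\Big(a^{-2}+\frac{aL^2}{nT_k}\Big)\le\frac14.$$

For (c), write $x'=(x-z)+z(1-w)$ and note that $|z|(1-w)\le\min(|z|,\lambda_k/\tau_k)$. This gives the pointwise bounds, and also $x'^4\le C+Cx^2\min(ax^2,nT_k)/a$. ∎

Next we show that a single pilot draw has little influence on $\beta$.

**Lemma 4.** *Replace one Stage 1 draw from stratum $k$, with residual $x$, by a record with residual $x^*$. Put $u=1+|x|+|x^*|$. If both datasets lie in $\mathcal G_1$, their values of $\beta$ differ by at most*
$$\frac{C\sqrt V}{nN_1}\Big[(aH+M\sqrt H)\,T_ku+M\big(u+\min(u^2,m)\big)\Big].$$

*Proof.* Stars denote quantities computed from the new dataset. By (P2), $|\Psi^*(\mu_0)|\le3\tau_ku/N_1$. Therefore
$$|\mu_0^*-\mu_0|\le\frac{6\tau_ku}{pN_1}=\frac{6\sqrt VT_ku}{N_1}.\tag{5}$$

First replace the draw while holding the centers fixed. By (P2), this changes $\hat\theta_k$ by at most $3\tau_ku/N_1$. It changes $\hat\tau_k$ by at most $C\tau_k\min(u^2,m)/N_1$, since the middle third of the mean squares stays in $[\tau_k^2/4,4\tau_k^2]$.

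Now move the centers. In every block and stratum, the mean and the root mean square of $O$ are at most $\sqrt{2p}$. So each $\hat\theta_j$ moves by at most a further $\sqrt{2p}\,|\mu_0^*-\mu_0|$. By the triangle inequality for root mean squares, each $\hat\tau_j$ moves by at most a further $\sqrt{2p}\,|\mu_0^*-\mu_0|+|\hat\theta_j^*-\hat\theta_j|$. Altogether,
$$\eta:=\max_j\frac{|\hat\theta^*_j-\hat\theta_j|+|\hat\tau^*_j-\hat\tau_j|}{\tau_j}\le\frac C{N_1}\Big(\sqrt HT_ku+u+\min(u^2,m)\Big).\tag{6}$$

The function $(U,\lambda)\mapsto Uw$ is locally Lipschitz, with $|\partial_U(Uw)|\le3w$ and $|\lambda\partial_\lambda(Uw)|\le2|U|w$. The segment joining the two parameter vectors is admissible, and along it each $\log\lambda_j$ changes at rate at most $C\eta$. Integrating along the segment and using Lemma 3(a), we get
$$|\beta^*-\beta|\le\frac Cp\sum_j\frac{a|\mu_0^*-\mu_0|+\eta\tau_jM_j}{nT_j}\le\frac{CaH}n|\mu_0^*-\mu_0|+\frac{C\sqrt VM}n\eta.$$
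Substitute (5) and (6). ∎

#### 4.5.3 Stage 2

Condition on a Stage 1 outcome in $\mathcal G_1$, so that $m_k\ge cnT_k$. From the first batch, define
$$e=\beta+\frac1p\sum_k\langle A'-\mu O\rangle_k,\qquad r'=\frac1p\sum_k\langle O\rangle_k-1.$$
From the second batch, define $r=\tilde p/p-1$. Then
$$\Delta:=\tilde\mu-\mu=\frac{e-\beta}{1+r'}.$$

Each of $e\sqrt{n/V}$, $r\sqrt{n/H}$ and $r'\sqrt{n/H}$ is a sum of independent centered terms bounded by $C$, with total variance at most $C$. For $e$, this uses Lemma 3(b) and (c). By Bernstein's inequality, these three variables have exponential tails, and their moments of any fixed order are bounded.

Let
$$\mathcal G=\mathcal G_1\cap\{|r|\le\tfrac12,\ |r'|\le\tfrac12,\ |e|\le\tau_{\min}/4\}.$$
By (4), $\Pr(\mathcal G^c)\le Ce^{-cN^{1/4}}$. Also $|\beta|\le\tau_{\min}/4$, by (4) and Lemma 3(a). So on $\mathcal G$,
$$|\Delta|\le\tau_{\min},\qquad\tau_k/8\le\tilde\tau_k\le8\tau_k,\qquad\tilde T_k\ge T_k/64.\tag{7}$$

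Suppose (1) is evaluated with this plan on independent records. Given the plan, its bias and variance are
$$D=\frac{\Delta r-\beta}{1+r},\qquad v=\frac1{\tilde p^2}\sum_k\frac{\operatorname{Var}_k(A'-\tilde\mu O)}{n_k}.\tag{8}$$

**Lemma 5.** *We have $\mathbb E[D^2;\mathcal G]\le CV(H+M^2)/n^2$ and*
$$\mathbb E[v;\mathcal G]\le\frac V{n-K}\Big(1+\frac{C(L^2+H+\Omega/a)-c\Omega}n\Big).$$

*Proof.* The first claim follows from $|D|\le C(|er|+|\beta|)$ on $\mathcal G$.

For the second, put
$$T'_k=\frac{\tau'_k}{S'},\qquad\chi^2=\sum_k\frac{(T'_k-\tilde T_k)^2}{\tilde T_k},\qquad\delta=|\Delta|\sqrt{H/V}.$$
Then $\mathbb E[\delta^2;\mathcal G]\le CH/n$.

*Allocation error.* Let $q_k=|\tilde\tau_k-\tau'_k|/\tau_k$. By (7), $|\tilde T_k-T'_k|\le CT_k(q_k+\sum_jT_jq_j)$, and so $\chi^2\le C\sum_kT_kq_k^2$.

Let $s_k$ be the first batch's empirical standard deviation of $A'-\mu O$. The projection interval in step 4 contains $\tau'_k$, so
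$$|\tilde\tau_k-\tau'_k|\le|s_k-\tau'_k|+|\Delta|\langle O\rangle_k^{1/2}.$$
The usual fourth-moment bound for a sample variance gives
$$\mathbb E(s_k-\tau'_k)^2\le\frac{\mathbb E(s_k^2-\tau_k'^2)^2}{\tau_k'^2}\le\frac{C\tau_k^2\,\mathbb E_kx'^4}{m_k}.$$
On $\mathcal G$ we also have $\sum_kT_k\Delta^2\langle O\rangle_k/\tau_k^2\le2\delta^2$. Lemma 3(c) now yields
$$\mathbb E[\chi^2;\mathcal G]\le C(H+\Omega/a)/n.\tag{9}$$

*Expansion of the variance.* Let $\nu_k^2=\operatorname{Var}_kO$ and $\gamma_k=\operatorname{Cov}_k(A'-\mu O,O)$. Then
$$\operatorname{Var}_k(A'-\tilde\mu O)=\tau_k'^2-2\Delta\gamma_k+\Delta^2\nu_k^2.$$
We have $|\gamma_k|\le\tau'_k\nu_k$ and $\sum_k\nu_k^2/T_k\le p^2H$. Put $\Gamma=\sum_k\gamma_k/T'_k$, which depends only on Stage 1. By Cauchy–Schwarz,
$$|\Gamma|\le CSp\sqrt H,\qquad\Big|\sum_k\gamma_k/\tilde T_k-\Gamma\Big|\le CSp\sqrt H\,\chi.$$
Since $\sum_k\tau_k'^2/\tilde T_k=S'^2(1+\chi^2)$, it follows that on $\mathcal G$,
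$$(n-K)p^2v\le(1+r)^{-2}\big[S'^2-2\Delta\Gamma+CS^2(\chi^2+\delta^2)\big].$$
Expanding in $r$ and $r'$, we bound the right side by
$$S'^2-2S'^2r-2\Gamma e+CS^2\Big(\chi^2+r^2+r'^2+\frac{H(e^2+\beta^2)}V+|\beta|\sqrt{H/V}\Big).$$

The terms linear in $r$ and $e$ have mean zero given Stage 1, so on $\mathcal G$ their contribution to $\mathbb E[v;\mathcal G]$ is negligible. By (9) and Lemma 3(a), the last parenthesis has expectation at most $C(H+\Omega/a+M\sqrt H)/n$ on $\mathcal G$. Lemmas 1 and 3(b) complete the proof. ∎

#### 4.5.4 Combining the Folds

When fold $j+1$ satisfies $\mathcal G$, define $\hat\mu_j$ by (1) from the sequences of fold $j$, whether or not the algorithm reads those records. Write
$$\hat\mu_j-\mu=\xi_j+D_j,$$
where $D_j$ is the bias in (8). When fold $j+1$ does not satisfy $\mathcal G$, set $\xi_j=D_j=0$.

The variable $D_j$ depends only on fold $j+1$. The variable $\xi_j$ depends only on folds $j$ and $j+1$, and it has mean zero given the two folds other than $j$. Hence
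$$\mathbb E\xi_j\xi_{j+1}=\mathbb E\xi_jD_j=\mathbb E\xi_jD_{j+1}=0.\tag{10}$$
By cyclic symmetry, the only covariance left to bound is $\mathbb E\xi_1D_3$.

**Lemma 6.** *We have $|\mathbb E\xi_1D_3|\le CV(aH+M^2)/n^2$.*

*Proof.* Condition on fold 2, which we may assume satisfies $\mathcal G$. Then $\xi_1=\sum_k\sum_{i\le n_k}f_{k,i}$, where $f_{k,i}$ is a centered function of a single record of fold 1. By (7) and Lemma 3(c),
$$|f_{k,i}|\le\frac{C\sqrt V}n(1+|x_{k,i}|),\qquad\|\xi_1\|_2\le C\sqrt{V/n}.\tag{11}$$

From now on, $e,r,r',\beta,\mathcal G_1,\mathcal G$ refer to fold 1. On $\mathcal G$, equation (8) gives
$$|D_3-(er-\beta)|\le C|er|(|r|+|r'|)+C|\beta r|.$$
Together with the bound on $\Pr(\mathcal G^c)$, this shows that
$$\big\|D_3-(er-\beta)\mathbf 1_{\mathcal G_1}\big\|_2\le C\sqrt{V/n}\;\frac{H+M\sqrt H}n.$$
By (11) and Cauchy–Schwarz, this remainder contributes at most $CV(H+M^2)/n^2$.

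Given Stage 1, the variables $e$ and $r$ are centered functions of disjoint sets of records. For each $f_{k,i}$, one of $e$ and $r$ is then independent of the other two factors. Thus $\mathbb E[\xi_1er\mathbf 1_{\mathcal G_1}]=0$.

It remains to bound $\mathbb E[\xi_1\beta\mathbf 1_{\mathcal G_1}]$, to which only Stage 1 records contribute. Resample one such record independently, and mark the resulting quantities with stars. Since $f_{k,i}$ is centered and independent of the new dataset,
$$\mathbb E[f_{k,i}\,\beta\mathbf 1_{\mathcal G_1}]=\mathbb E\big[f_{k,i}(\beta\mathbf 1_{\mathcal G_1}-\beta^*\mathbf 1_{\mathcal G_1^*})\big].$$
The contribution from outside $\mathcal G_1\cap\mathcal G_1^*$ is negligible by Cauchy–Schwarz.

On that intersection we apply Lemma 4. Because $m\le nT_k$,
$$\mathbb E[(1+|x|)u]\le C,\qquad\mathbb E[(1+|x|)\min(u^2,m)]\le CM_k.$$
Summing over the $N_1$ records of each stratum, and then over the strata, gives at most $CV(aH+M\sqrt H+M^2)/n^2$. ∎

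*Proof of Theorem 1.* The first two stages use at most $KN_1+2^{-10}n+2K\le n$ draws per fold, and $\sum_kn_k\le n$. The budget is therefore always respected.

Suppose all three folds satisfy $\mathcal G$. By (4) and (7),
$$N_1+2m_k\le nT_k/128\le n_k,$$
even though $m_k$ and $n_k$ come from different folds. So Stage 3 is completed. The interval in step 8 contains $\mu$, so the projection can only reduce the error.

On all other outcomes, $|\hat\mu-\mu|\le Z$. By Lemma 2 and Cauchy–Schwarz, these outcomes contribute at most $C(V+\mu^2)e^{-cN^{1/4}}$. Using (10), we obtain
$$\mathbb E(\hat\mu-\mu)^2\le\tfrac13\mathbb E[v;\mathcal G]+\mathbb E[D^2;\mathcal G]+\tfrac23|\mathbb E\xi_1D_3|+C(V+\mu^2)e^{-cN^{1/4}}.$$
Now $3(n-K)\ge N-3K-2$. By Lemmas 1, 5 and 6, the right side is at most
$$\frac VN+\frac V{N^2}\Big(C\big(L^2+aH+\Omega/a\big)-c\Omega\Big)+C\mu^2e^{-cN^{1/4}}.$$
Since $C$ and $c$ do not depend on $a$, we may fix $a\ge2C/c$ and then fix $C_1$. The inequality $\Omega\ge\kappa_N/4$ finishes the proof. ∎

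### 4.6 Proof of Theorem 2

The upper bounds follow from Theorem 1 and (3). For the lower bounds, we may assume that all $N$ calls are made. We bound the Bayes risk using the integration by parts behind the van Trees inequality [24]. The sampling rule depends only on past observations, so it cancels from the posterior.

**Construction for large $K$.** Fix $J\ge K\ge2$ and $0<t\le1/8$. In stratum $k$, let $O\equiv1$ and $A=G+JY$, where $G\sim\mathcal N(\zeta_k,1)$ and $Y\sim\mathrm{Poisson}(r_k)$ are independent. We reveal both $G$ and $Y$ to the algorithm, which can only help it.

Let the $\zeta_k$ be independent standard normal variables, and set
$$r_k=tJ^{-2}e^{u_0+u_k}.$$
Here $u_0,\dots,u_K$ are i.i.d., independent of the $\zeta_k$, with density $\phi(u)\propto(1-u^2)^3$ on $[-1,1]$. The function $\iota=-(\log\phi)''$ is nonnegative and has finite mean under $\phi$.

We have $\tau_k^2=1+J^2r_k\in[1,1+8t]$ and $V=S^2/K^2$. The target satisfies $K\mu=\sum_k\zeta_k+g$, where $g=J\sum_kr_k$. Under the posterior, $\zeta$ and $u$ are independent, so
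$$K^2\,\mathbb E(\hat\mu-\mu)^2\ge\mathbb E\sum_k\frac1{n_k+1}+\mathbb E\operatorname{Var}(g\mid\text{data}).\tag{12}$$

**A data-dependent direction.** Put $\bar n=(N+K)/K$ and $h_0=1/\bar n$. Let $h_k$ be the projection of $1/(n_k+1)$ onto $I=[(1-4t)h_0,(1+4t)h_0]$. For fixed data, define
$$\mathcal D=h_0\partial_{u_0}+\sum_{k\ge1}(h_k-h_0)\partial_{u_k},$$
so that $\mathcal Dr_k=h_kr_k$. Let $\varpi$ be the posterior density of $u$, and let $\bar g$ be the posterior mean of $g$. Expanding $\mathbb E_\varpi(g-\bar g+J\mathcal D\log\varpi)^2\ge0$ and integrating by parts gives
$$\operatorname{Var}_\varpi g\ge2J\,\mathbb E_\varpi\mathcal Dg+J^2\,\mathbb E_\varpi\mathcal D^2\log\varpi.$$
Moreover,
$$-\mathcal D^2\log\varpi=\sum_kh_k^2n_kr_k+h_0^2\iota(u_0)+\sum_k(h_k-h_0)^2\iota(u_k).$$
Let $F_k(h)=2h-(n_k+1)h^2$, and note that $F_k(h)\le1/(n_k+1)$. The right side of (12) is therefore at least
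$$\mathbb E\sum_k\tau_k^2F_k(h_k)-\frac{CJ^2(1+Kt^2)}{\bar n^2}.\tag{13}$$

**The cost of the unknown allocation.** For $h\in I$, the definition of $h_k$ gives
$$F_k(h_k)-F_k(h)-\frac{(h_k-h)^2}{h_k}=(h_k^2-h^2)\Big(\frac1{h_k}-n_k-1\Big)\ge0.$$
Apply this with $h=\psi_k/\bar n$, where $\psi_k=S/(K\tau_k)\in[1-4t,1+4t]$. Since $\sum_k(n_k+1)=N+K$, we get
$$\sum_k\tau_k^2F_k(h_k)\ge\frac{S^2}{N+K}+\frac1{2\bar n}\sum_k(\bar nh_k-\psi_k)^2.\tag{14}$$

The quantity $\bar nh_k$ is a function of the data, while $\partial_{u_k}\psi_k\le-ct$. Integration by parts in $u_k$ and Cauchy–Schwarz give
$$\mathbb E(\bar nh_k-\psi_k)^2\ge\frac{(\mathbb E\,\partial_{u_k}\psi_k)^2}{\mathbb E[n_kr_k+\iota(u_k)]}\ge\frac{ct^2}{1+t\,\mathbb En_k/J^2}.$$
By Jensen's inequality, the sum over $k$ is at least $cKt^2/(1+t\bar n/J^2)$.

Insert this into (14) and (13), and let $N\to\infty$. Since $\mathbb E\mu^2<\infty$, any overhead $d$ on a class containing these instances satisfies
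$$(d+K)\,\mathbb ES^2\ge K^2J^2(cKt-C-CKt^2).$$
Take $t=C_2/K$ with $cC_2\ge2C+2$. Choose $K_0\ge2$ so that $t\le1/8$ and $Kt^2\le1$ for all $K\ge K_0$. As $S^2\le2K^2$, we conclude that
$$d\ge J^2-K\ge J^2/2.\tag{15}$$

**Choosing $J$.** These instances have $H\le2K$. For $2<q\le3$, they also satisfy $\mathbb E_k|x|^q\le C_3(1+J^{q-2}/K)$.

For (b), take $\rho_0=2C_3$ and $J^{q-2}=K\rho/\rho_0$. Then $J\ge K$, the instances belong to the class, and (15) gives the claim.

For (a) with $K\ge K_0$, inequality (3) with $q=3$ gives $L^2+H\le C_4J^2$. Take $J^2=Q/C_4$ and apply (15).

**Part (a) for $K<K_0$.** Let all strata be identical, with match rate $s\le1/4$ and $X\sim\mathcal N(\mu,1)$. Then $V=1/s$, and (3) gives $L^2+H\le C_5K^2/s$.

Whatever the algorithm does, the number of matches is $W\sim\mathrm{Binomial}(N,s)$. Under the prior $\mu\sim\mathcal N(0,4)$, the Bayes risk is $\mathbb E[1/(W+1/4)]$. On $(0,\infty)$, the function $1/y$ lies above its cubic Taylor polynomial at $Ns+1/4$. Hence
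$$\mathbb E\frac1{W+1/4}\ge\frac1{Ns}+\frac{3/4-s}{(Ns)^2}-O(N^{-3}).$$
It follows that $d\ge1/(2s)$. Taking $s=C_5K^2/Q$ gives $d\ge Q/(2C_5K_0^2)$. ∎

### 4.7 Discussion

Finite variance is the weakest tail assumption under which the benchmark $V$ is finite. Several other aspects of Theorem 1 leave room for improvement.

- We have not optimized the absolute constants or the threshold $(L+H)^4$, and we report no experiments.
- The quantity $L^2$ is always at least of order $K^2$. Theorem 2 shows that our dependence on $K$ is necessary for $q\le3$. We do not claim that it is optimal for lighter tails.
- The $N^{-2}$ remainder is not uniform as some $T_k$ tends to zero. Corollary 2 covers that case with a weaker remainder.
- Damp uses one more stage than ABae, and we do not analyze confidence intervals.

## 5 Related Work

**Queries with expensive predicates.** The query model and the use of proxy-based strata are due to Kang et al. [1, 2]. Later systems treat streams [25] and joins [26]. Our results concern the error guarantee for the original query type.

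**Adaptive allocation.** Étoré and Jourdain [5] prove a central limit theorem with the optimal variance for adaptive stratified sampling. For sub-Gaussian strata, Carpentier, Munos and Antos [6] obtain remainders of order $N^{-3/2}$ for fixed instances and $N^{-4/3}$ uniformly, up to logarithms. Yu, Zhai and Sra [7] bound the excess allocation variance by $O(K\log N/N^2)$ for bounded data, and give an $\Omega(K/N^2)$ lower bound. Zhao [8] studies the same criterion for multi-stage designs under finite kurtosis.

Finite-sample bounds on the true error of unbiased treatment-effect estimators appear in [9, 10, 11]. Cai and Rafi [12] show that high kurtosis harms allocations based on small pilots. We know of no earlier $O(N^{-2})$ remainder under fewer than four moments. Proposition 2 rules one out for the allocation variance on the moment classes with $q\le3$.

**Sequential estimation.** The closest precedent for our mechanism concerns stopping rules for a single mean. Under moment conditions well beyond the fourth, Chow and Martinsek [13] prove bounded regret. Martinsek [14, 15] shows that regret can be negative when the kurtosis is large, and attributes this to the reduced influence of outliers. We create that effect deliberately and control it with two moments. The pattern of a pilot, a partial allocation and a final top-up goes back to Hall [16].

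**Robust estimation and sample splitting.** Soft truncation under finite variance was developed by Catoni [17], and our weight comes from Lee and Valiant [18]. Those papers seek deviation bounds for a single mean. Stage 1 is a trimmed variant of median-of-means [19]. Evaluating one fold with quantities learned on another is cross-fitting [20], and the separate batches for $\tilde\mu$ and $\tilde p$ follow an idea of Newey and Robins [21].

## 6 Conclusion

For aggregation with an expensive predicate, we replaced a conditional $O(1/N)$ guarantee for sub-Gaussian statistics by an unconditional $V/N+O(N^{-2})$ guarantee under finite, positive stratum variances. The variance saved by damping large values pays for the difficulty they cause in learning the allocation. The remaining overhead does not grow with the budget, and no adaptive algorithm can reduce its worst case by more than a constant factor.
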